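# On the Convergence of Q(λ) with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eligibility traces let Q-learning credit one temporal-difference error to many earlier decisions, but their effect on its convergence with linear features has remained undetermined. This is so even for optimal stopping, where the one-step algorithm has been known since 1999 to converge for every discount factor $\gamma$. We determine, up to the boundary, the parameters for which online Q(λ) converges on every linearly realizable instance. For optimal stopping, the region is $\gamma^2+\lambda^2/4<1$ with Watkins's cut traces and $2\gamma^2\lambda^2<1+\sqrt{1-\gamma^2}$ with uncut traces. Thus every $\lambda>0$ can make Watkins's algorithm fail at long horizons, whereas uncut traces converge at all horizons exactly when $\lambda\le1/\sqrt2$. We obtain the corresponding regions for control with $A$ uniformly explored actions. For uncut traces and centered features, the control threshold depends on $\gamma$ only through $\gamma\rho$, where $\rho$ bounds the maximal correlation of a transition. Finally, without realizability, $\lambda=1/2$ is a minimax choice of uncut trace for optimal stopping. It lowers the tight one-step approximation factor $1/\sqrt{1-\gamma^2}$ to $(2-\gamma)/(2\sqrt{1-\gamma})$.

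## 1 Introduction

Q-learning (Watkins, 1989) estimates optimal action values by bootstrapping from its own greedy predictions. From the start it was combined with eligibility traces (Sutton, 1988), which pass each temporal-difference (TD) error back to earlier decisions with geometrically decaying weights. In on-policy prediction with linear features, TD(λ) converges for every $\lambda$, and its error bound improves as $\lambda$ grows (Tsitsiklis and Van Roy, 1997). In Q(λ), however, the maximizing decision depends on the current estimate. In Watkins's version, so does the trace.

Convergence is known for tabular Q(λ) (Munos et al., 2016). With linear features, it is known for the one-step algorithm in optimal stopping (Tsitsiklis and Van Roy, 1999) and in control under a covariance condition (Melo et al., 2008). To our knowledge, neither of these two guarantees has been extended to $\lambda>0$. One obstacle is that Watkins's rule erases the trace after a non-greedy action, which makes the mean update discontinuous. We therefore ask:

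> *For which discount factors and trace parameters does Q(λ) converge with every linear feature map that represents the optimal values?*

We answer this question for optimal stopping and for control under uniform exploration. The algorithm runs on one trajectory, without projections or target networks. The answer is the sign of an explicit number, the *dissipation margin*. We prove three groups of results.

- **Convergence with traces.** A positive margin gives almost sure convergence under realizability, together with a finite-time bound that involves no mixing time (Theorem 5.3). Uncut traces also converge without realizability, and centering the features lets them benefit from transition noise (Theorem 5.6).
- **Sharp thresholds.** A negative margin gives a realizable instance with one feature on which the algorithm fails (Theorem 5.8). We compute the resulting regions in closed form (Corollary 5.9).
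- **The best trace for optimal stopping.** Uncut traces with $\lambda=1/2$ improve the worst-case approximation factor of one-step Q-learning, and no other $\lambda$ does better (Theorem 5.11).

**Notation.** We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. The average over a uniformly random action $U$ is denoted by $\mathbb E_U$.

## 2 Related Work

**Traces in off-policy control.** Sutton and Barto (1998) describe Watkins's algorithm and its "naive" variant with uncut traces. In the tabular case, Harutyunyan et al. (2016) prove convergence of the uncut variant for $\lambda<(1-\gamma)/(2\gamma)$, and Munos et al. (2016) prove convergence of Watkins's variant. With linear features, off-policy updates can diverge without traces (Baird, 1995) and with them (Touati et al., 2018). A counterexample of Yu, reported by Ghiassian et al. (2017), shows that a state-dependent $\lambda$ can destabilize even on-policy prediction. Our results locate the parameters at which failure begins.

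**Linear Q-learning.** Melo et al. (2008) and Chen et al. (2022) analyze $\lambda=0$ under a covariance condition. With uniform exploration, it holds for all features when $\gamma^2A<1$. Other work changes the update, using gradient corrections (Maei and Sutton, 2010) or target networks (Lee, 2026). We keep the original update and recover $\gamma^2A<1$ as one end of a sharp region.

**Optimal stopping.** Tsitsiklis and Van Roy (1999) prove convergence for $\lambda=0$ with approximation factor $1/\sqrt{1-\gamma^2}$. Bhandari et al. (2018) give finite-time bounds, using projection and mixing for trajectory data. Choi and Van Roy (2006) and Yu and Bertsekas (2007) compute the same fixed point by least-squares methods. Egloff (2005) studies multi-step targets in finite-horizon batch regression. In contrast, we treat online traces and obtain a fixed point with a smaller worst-case error.

**Centering and proof techniques.** Removing common offsets underlies relative Q-learning (Devraj and Meyn, 2022) and reward centering (Naik et al., 2024). On a constructed finite-horizon family, Li et al. (2026) control action contrasts by showing that offsets cancel and that the transition attenuates the remaining error. Theorem 5.6 uses this mechanism for general kernels. Our trajectory-wise argument is related to the worst-case analysis of TD prediction by Schapire and Warmuth (1996). It uses storage functions in the sense of Willems (1972) and the Poisson-equation method of Benveniste et al. (1990).

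## 3 Preliminaries

### 3.1 Stopping and Control Problems

Let $\mathcal X$ be a finite state space and $\mathcal A=\{1,\dots,A\}$. Let $P(\cdot\mid x,u)$ be a transition kernel, $r(x,u)$ a deterministic reward, and $\gamma\in(0,1)$. We consider two problem classes.

- In a **control problem**, $A\ge2$ and the set of decisions is $\mathcal D=\mathcal A$.
- In a **stopping problem**, $A=1$, the single action means "continue", and $\mathcal D=\{1,\mathsf{stop}\}$. Stopping pays a known amount $g(x)$. Every function $Q$ on $\mathcal X\times\mathcal A$ is extended by $Q(x,\mathsf{stop})=g(x)$.

In both classes, put $V_Q(x)=\max_{u\in\mathcal D}Q(x,u)$. The optimal action value is the unique solution of $Q^\star=r+\gamma PV_{Q^\star}$.

### 3.2 Data Model: One Exploratory Trajectory

Actions $U_t$ are independent and uniform on $\mathcal A$, and $X_{t+1}\sim P(\cdot\mid X_t,U_t)$. In a stopping problem, the learner thus observes the unstopped chain. Let $\mathscr F_t=\sigma(X_0,U_0,\dots,U_{t-1},X_t)$. When the state chain is irreducible, $\nu$ denotes the stationary law of $(X_t,U_t)$ and also its state marginal.

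### 3.3 Linear Critic

The learner uses $Q_\theta(x,u)=\theta^\top\phi(x,u)$, where $\phi(x,u)\in\mathbb R^d$ and $\|\phi(x,u)\|\le1$. Write $V_\theta=V_{Q_\theta}$ and define the Bellman residual
$$f_\theta=r+\gamma PV_\theta-Q_\theta .$$
An instance is *realizable* if $Q^\star=Q_{\theta^\star}$ for some $\theta^\star$.

## 4 Q-Learning with Eligibility Traces

The algorithm has two trace parameters $0\le\lambda'\le\lambda\le1$. The first applies when the observed action is greedy, and the second applies otherwise.

> **Algorithm 1: Online Q(λ).** Start from a given $\theta_0$ and $z_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Choose $k_t\in\arg\max_{u\in\mathcal D}Q_{\theta_t}(X_t,u)$ by a fixed tie-breaking rule.
> 2. Observe $U_t$ and $X_{t+1}$. Set $\lambda_t=\lambda$ if $U_t=k_t$, and $\lambda_t=\lambda'$ otherwise.
> 3. Set $z_t=\gamma\lambda_tz_{t-1}+\phi(X_t,U_t)$.
> 4. Set $\delta_t=r(X_t,U_t)+\gamma V_{\theta_t}(X_{t+1})-Q_{\theta_t}(X_t,U_t)$.
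> 5. Set $\theta_{t+1}=\theta_t+\alpha_t\delta_tz_t$.

*Watkins's traces* correspond to $\lambda'=0$, and *uncut traces* to $\lambda'=\lambda$. In all cases, $\|z_t\|\le Z:=(1-\gamma\lambda)^{-1}$.

## 5 Theoretical Analysis

Section 5.1 defines the dissipation margin and proves convergence when it is positive. Section 5.2 strengthens this result for uncut traces. Section 5.3 gives matching counterexamples and evaluates the thresholds. Section 5.4 turns to approximation error.

### 5.1 Convergence Along a Trajectory

**Condition 5.1 (Ergodicity and step sizes).** The state chain is irreducible and aperiodic, and $\Sigma=\mathbb E_\nu[\phi\phi^\top]$ is positive definite. The step sizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Definition 5.2 (Dissipation margin).** For $\kappa\in(0,1)$ and $k,j\in\mathcal D$, define functions on $\mathcal A$ by
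$$a_k(u)=\kappa\big(\lambda\mathbf 1\{u=k\}+\lambda'\mathbf 1\{u\ne k\}\big),\qquad b_j(u)=\kappa A\,\mathbf 1\{u=j\}.$$
Set
$$G_{kj}(s)=2+2\mathbb E_U[a_kb_j]-s-\frac{\mathbb E_U[(a_k+b_j)^2]}{s},\qquad \mathfrak m(\kappa)=\max_{s\ge1}\min_{k,j\in\mathcal D}G_{kj}(s).$$

The maximum is attained because $G_{kj}(s)\to-\infty$ as $s\to\infty$. The margin depends only on $\kappa,\lambda,\lambda',A$ and the problem class.

**Theorem 5.3 (Convergence under a positive margin).** Suppose $\mathfrak m:=\mathfrak m(\gamma)>0$.

(i) Fix any $\theta^\circ$, and let $\sigma>0$ bound $|r(x,u)+\gamma V_{\theta^\circ}(x')-Q_{\theta^\circ}(x,u)|$ for all $x,u,x'$. On every instance, the constant step size $\alpha_t=1/(16Z^2\sqrt T)$ gives
$$\frac1T\sum_{t<T}\mathbb E\big[(Q_{\theta_t}-Q_{\theta^\circ})^2(X_t,U_t)\big]\le\frac{128Z^2(\sigma^2+\|\theta_0-\theta^\circ\|^2)}{\mathfrak m\sqrt T}+\frac{48}{\mathfrak m^2T}\sum_{t<T}\mathbb E\big[f_{\theta^\circ}^2(X_t,U_t)\big].$$

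(ii) On every realizable instance satisfying Condition 5.1, $\theta_t\to\theta^\star$ almost surely.

**Remark 5.4 (Role of the margin).** The index $k$ is the decision that controls the trace, and $j$ is the decision through which an error passes the maximum. Both change during learning. A single $s$ works for all pairs, so the proof needs no continuity of the greedy decision. Part (i) measures error on the visited pairs and does not require ergodicity. Its last term vanishes when $Q_{\theta^\circ}=Q^\star$.

### 5.2 Uncut Traces and Noisy Transitions

The *maximal correlation* of an instance is the largest stationary correlation between a function of $(X_0,U_0)$ and a function of $X_1$. Equivalently, it is the operator norm of conditional expectation, in either direction, on mean-zero functions.

**Condition 5.5 (Attenuation level $\rho\in(0,1]$).** Either $\rho=1$, or the features are centered, $\mathbb E_\nu\phi=0$, and the maximal correlation is at most $\rho$.

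**Theorem 5.6 (Convergence without realizability).** Let $\lambda'=\lambda$, assume Conditions 5.1 and 5.5, and suppose $\mathfrak m(\gamma\rho)>0$. Then $\theta_t$ converges almost surely to a deterministic limit $\theta_\lambda$ that does not depend on $\theta_0$.

On a realizable instance, $\theta_\lambda=\theta^\star$. In a control problem with centered features, $\theta_\lambda=\theta^\star$ whenever $Q^\star-Q_{\theta^\star}$ is constant.

**Remark 5.7 (Long horizons in control).** A constant shift does not change greedy actions, so in the last case the greedy policy is eventually optimal. At $\lambda=0$, the margin condition reads $\gamma^2\rho^2A<1$. If $\rho^2(A+1)\le1$, Corollary 5.9 shows that it holds for every $\gamma<1$ and every $\lambda$.

### 5.3 Sharpness of the Thresholds

**Theorem 5.8 (Failure under a negative margin).** Fix the problem class and $A$. The instances below have one feature and do not depend on the step sizes. The instances and step sizes satisfy Condition 5.1.

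(i) If $\mathfrak m(\gamma)<0$, there are a realizable instance with $\theta^\star=1$ and a constant $C$ with the following property. From every $\theta_0\le-1$, with probability at least $1-C\sum_t\alpha_t^2$, all iterates are negative and all their greedy policies are suboptimal.

(ii) Let $\lambda'=\lambda$. Take $\rho=1$ for stopping problems, or any $\rho\in(0,1]$ for control problems. If $\mathfrak m(\gamma\rho)<0$, there is an instance with $Q^\star=0$ satisfying Condition 5.5 on which $\theta_t\to\infty$ almost surely, whenever $\theta_0>0$ and $\alpha_0\le1/(4Z)$.

**Corollary 5.9 (Explicit regions).** In each row, the strict inequality implies convergence on all realizable instances satisfying Condition 5.1. The reverse strict inequality implies failure on one such instance, in the sense of Theorem 5.8.

| Problem | Traces | Region |
|---|---|---|
| Stopping | Watkins | $\gamma^2+\lambda^2/4<1$ |
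| Stopping | Uncut | $2\gamma^2\lambda^2<1+\sqrt{1-\gamma^2}$ |
| Control | Watkins | $\gamma^2(A+\lambda^2/A)<1$ |
| Control under Condition 5.5, with $\kappa=\gamma\rho$ | Uncut | $\kappa^2(A-1)<(1-\kappa^2)(1-\kappa^2\lambda^2)$ |

**Remark 5.10 (Cutting traces can hurt).** Traces are cut in order to correct for off-policy data. In optimal stopping, this correction shrinks the convergence region. At $\gamma=0.99$, the threshold for $\lambda$ is about $0.28$ with cutting and about $0.76$ without it. As $\gamma\to1$, the two thresholds tend to $0$ and $1/\sqrt2$.

### 5.4 Approximation Error in Optimal Stopping

Let $\varepsilon_{\rm app}=\min_\theta\|Q_\theta-Q^\star\|_\nu$ and
$$K_\gamma=\frac{2-\gamma}{2\sqrt{1-\gamma}} .$$

**Theorem 5.11 (A minimax trace parameter).** Consider stopping problems with uncut traces under Condition 5.1.

(i) For $\lambda\le1/2$,
$$\|Q_{\theta_\lambda}-Q^\star\|_\nu\le\frac{1-\gamma\lambda}{\sqrt{(1-\gamma)(1+\gamma-2\gamma\lambda)}}\;\varepsilon_{\rm app}.$$
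At $\lambda=1/2$, the factor equals $K_\gamma$.

(ii) There is a two-state instance on which $\|Q_{\theta_\lambda}-Q^\star\|_\nu=K_\gamma\varepsilon_{\rm app}>0$ for every $\lambda$ with positive margin.

(iii) For $\lambda=0$, there is an instance on which the error of the limit equals $\varepsilon_{\rm app}/\sqrt{1-\gamma^2}>0$.

**Remark 5.12 (Comparison with prediction).** Up to $\lambda=1/2$, the bound improves exactly as the classical bound for TD(λ) does. In prediction it continues down to $1$ at $\lambda=1$, which part (ii) rules out here. The ratio of $K_\gamma$ to the one-step factor is $(1-\tfrac34\gamma^2+\tfrac14\gamma^3)^{1/2}$. It is below one for every $\gamma$ and tends to $1/\sqrt2$ as $\gamma\to1$.

## 6 Conclusion

The sign of one explicit margin decides the worst-case convergence of linear Q(λ) in optimal stopping and in uniformly explored control. For stopping, the one-step theory extends to uncut traces with $\lambda\le1/\sqrt2$ at every discount factor. It extends to no fixed $\lambda>0$ under Watkins's rule. We have not treated the boundary where the margin is zero. For cut traces without realizability, we prove an average error bound but not convergence of the iterates.

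## Appendix A. Proof Sketch of Theorems 5.3 and 5.8

Consider a realizable stopping problem and freeze the parameter error $w=\theta-\theta^\star$. Put $y_t=w^\top z_t$ and $a_t=\gamma\lambda_t$. The value error at time $t$ is then $e_t=y_t-a_ty_{t-1}$. The discounted maximum turns it into $b_te_t$ for some $b_t\in[0,\gamma]$. Apart from noise and end terms,
$$\sum_tw^\top\delta_tz_t=\sum_t(b_{t+1}e_{t+1}-e_t)y_t=-\sum_t(y_t-a_ty_{t-1})(y_t-b_ty_{t-1}).$$

For all real $a,b,y,p$ and $s>0$, expansion gives the identity
$$(y-ap)(y-bp)=\frac{2-s}2(y^2-p^2)+\frac s2\Big(y-\frac{a+b}sp\Big)^2+\frac{p^2}2\Big(2+2ab-s-\frac{(a+b)^2}s\Big).\tag{A.1}$$
With $y=y_t$ and $p=y_{t-1}$, the first term telescopes and the second is nonnegative. If the margin is positive, so is the coefficient of $p^2$ in the third term. The updates then reduce $\|w\|$, however the decisions switch.

If the margin is negative, we design the feature so that the second term vanishes. The trace first grows and then decays, and the negative third terms outweigh the end terms.

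## Appendix B. Formal Proofs

### B.1 Technical Lemmas

With $c=s-1$, $a=a_k$ and $b=b_j$, expanding Definition 5.2 gives
$$sG_{kj}(s)=1-c^2-\mathbb E_U[a^2+b^2-2cab]=(1-c^2)(1-\mathbb E_Ua^2)-\mathbb E_U(b-ca)^2.\tag{B.1}$$

**Lemma B.1 (One-step dissipation).** Suppose $\mathfrak m=\mathfrak m(\kappa)>0$ is attained at $s$. Then $s<2$. Fix any $Q,Q'$, $x\in\mathcal X$, $k\in\mathcal D$ and $p\in\mathbb R$. Put $e=(Q-Q')(x,U)$ and $y=e+a_k(U)p$. Then
$$\mathbb E_U[ey]-\kappa p\,(V_Q-V_{Q'})(x)\ge\frac{2-s}2(\mathbb E_Uy^2-p^2)+\frac{\mathfrak m}8\mathbb E_Ue^2+\frac{\mathfrak m}{12}\mathbb E_Uy^2 .$$

A *frozen trace* is obtained from Algorithm 1 by setting $k_t=k(X_t)$ for a fixed map $k:\mathcal X\to\mathcal D$. Uncut traces are frozen traces for any $k$. For a frozen trace and a function $f$ on $\mathcal X\times\mathcal A$, define
$$h(f)=\mathbb E[f(X_0,U_0)z_0]$$
under the two-sided stationary process.

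**Lemma B.2 (Poisson equation for traces).** For an irreducible chain and a frozen trace, there is a function $\Xi_f(x,z)$, linear in $f$ and affine in $z$, such that for all $x$ and $z$,
$$\mathbb E\big[f(X_t,U_t)z_t+\Xi_f(X_{t+1},z_t)\mid X_t=x,\ z_{t-1}=z\big]=\Xi_f(x,z)+h(f).$$

**Lemma B.3 (From storage to convergence).** Let $w_{t+1}=w_t+\alpha_tF_t$ be adapted, with deterministic $w_0$ and deterministic, positive, nonincreasing $\alpha_t$. Let $\Omega_t$ be $\mathscr F_t$-measurable functions with $\Omega_t(0)=0$. Suppose that, for constants $B,\sigma>0$ and an adapted sequence $\mathcal E_t$,
$$\|F_t\|\le B(\sigma+\|w_t\|),\qquad|\Omega_t(w)-\Omega_t(w')|\le B(\sigma+\|w\|+\|w'\|)\|w-w'\|,$$
$$\mathbb E[w_t^\top F_t+\Omega_{t+1}(w_t)\mid\mathscr F_t]\le\Omega_t(w_t)-\mathcal E_t .\tag{B.2}$$
Whenever $\alpha_t\le1/(8B)$, the quantity $L_t=\sigma^2+\|w_t\|^2+2\alpha_t\Omega_t(w_t)$ is nonnegative and
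$$\mathbb E[L_{t+1}\mid\mathscr F_t]\le(1+\beta_t)L_t-2\alpha_t\mathcal E_t,\qquad\beta_t=28B^2\alpha_t^2+8B(\alpha_t-\alpha_{t+1}).\tag{B.3}$$
If the step sizes satisfy Condition 5.1 and $\mathcal E_t\ge c_0\|w_t\|^2$ for some $c_0>0$, then $w_t\to0$ almost surely.

**Lemma B.4 (An amplifying excursion).** Suppose $\mathfrak m(\gamma\rho)<0$, and take $g=0$ in the stopping class. There are a kernel, a scalar feature with $|\phi|\le1/2$, and a map $k$ with the following properties.

1. The state chain is irreducible and aperiodic, with maximal correlation at most $\rho$.
2. For the trace frozen at $k$, the function $f=\gamma PV_\phi-\phi$ satisfies $h(f)>0$.
3. In the control class, $k(x)$ minimizes $\phi(x,\cdot)$ at every state. In the stopping class, some state has $k(x)=\mathsf{stop}$ and $\phi(x)>0$.
4. In the control class with $\lambda'=\lambda$, the feature can be taken centered.

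### B.2 Proofs of the Main Results

**Proof of Theorem 5.3.**

*Step 1: the storage function.* Put $w_t=\theta_t-\theta^\circ$ and $F_t=\delta_tz_t$. With $s$ from Lemma B.1, define
$$\Omega_t(w)=\frac{2-s}2(w^\top z_{t-1})^2-\gamma\,(V_{\theta^\circ+w}-V_{\theta^\circ})(X_t)\;w^\top z_{t-1}.$$
The map $\theta\mapsto V_\theta(x)$ is 1-Lipschitz, so $|\delta_t|\le\sigma+2\|w_t\|$. Since $\|z_t\|\le Z$, the two growth conditions of Lemma B.3 hold with $B=2Z^2$.

Let $e_t=w_t^\top\phi(X_t,U_t)$ and $y_t=w_t^\top z_t$, and let $\xi_t$ be the sampled TD error of $\theta^\circ$. Then
$$\delta_t=\xi_t+\gamma(V_{\theta_t}-V_{\theta^\circ})(X_{t+1})-e_t,$$
and hence
$$w_t^\top F_t+\Omega_{t+1}(w_t)=\xi_ty_t-e_ty_t+\frac{2-s}2y_t^2 .$$

Given $\mathscr F_t$ and $U_t$, the variable $y_t$ is fixed and $\xi_t$ has mean $f_{\theta^\circ}(X_t,U_t)$. Also $f_{\theta^\circ}y_t\le\frac{\mathfrak m}{12}y_t^2+\frac3{\mathfrak m}f_{\theta^\circ}^2$. Apply Lemma B.1 with $\kappa=\gamma$, $k=k_t$ and $p=w_t^\top z_{t-1}$, noting that $k_t$ and $p$ are $\mathscr F_t$-measurable. This proves (B.2) with
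$$\mathcal E_t=\mathbb E\Big[\frac{\mathfrak m}8e_t^2-\frac3{\mathfrak m}f_{\theta^\circ}^2(X_t,U_t)\Bigm|\mathscr F_t\Big].$$

*Step 2: the finite-time bound.* For $\alpha=1/(8B\sqrt T)$ we have $\beta_t=\beta=7/(16T)$, so $(1+\beta)^T\le2$. Divide (B.3) by $(1+\beta)^{t+1}$, take expectations and sum. Since $\Omega_0=0$,
$$\frac{\mathfrak m}{16}\sum_{t<T}\mathbb Ee_t^2\le\frac{\sigma^2+\|w_0\|^2}{2\alpha}+\frac3{\mathfrak m}\sum_{t<T}\mathbb Ef_{\theta^\circ}^2(X_t,U_t).$$
This is part (i).

*Step 3: almost sure convergence.* Take $\theta^\circ=\theta^\star$, so that $f_{\theta^\circ}=0$. Then $\mathcal E_t=\frac{\mathfrak m}8w_t^\top\Sigma(X_t)w_t$, where $\Sigma(x)=\mathbb E_U[\phi\phi^\top(x,U)]$. On a finite irreducible chain there is a matrix function $\Psi$ with
$$\Psi(x)-\mathbb E[\Psi(X_{t+1})\mid X_t=x]=\Sigma-\Sigma(x).$$
Add $\frac{\mathfrak m}8w^\top\Psi(X_t)w$ to $\Omega_t(w)$ and enlarge $B$. Now (B.2) holds with $\mathcal E_t=\frac{\mathfrak m}8w_t^\top\Sigma w_t$, and Lemma B.3 gives part (ii). ∎

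**Proof of Theorem 5.6.**

*Step 1: strong monotonicity.* Let $\kappa=\gamma\rho$ and $H(\theta)=h(f_\theta)$. Fix $\theta,\theta'$ and put $w=\theta-\theta'$, $e=w^\top\phi$ and $\Delta=V_\theta-V_{\theta'}$. For the stationary process, define
$$p(x)=\rho^{-1}\mathbb E[w^\top z_{-1}\mid X_0=x],$$
$$y(x,u)=\mathbb E[w^\top z_0\mid X_0=x,U_0=u]=e(x,u)+\kappa\lambda p(x).$$
Shifting the bootstrap term by one time step gives
$$-w^\top\big(H(\theta)-H(\theta')\big)=\mathbb E\big[e(X_0,U_0)w^\top z_0-\gamma\Delta(X_0)w^\top z_{-1}\big]=\mathbb E_\nu[ey-\kappa p\Delta].$$

By the Markov property, $\rho p(X_1)=\mathbb E[y(X_0,U_0)\mid X_1]$. Therefore $\|p\|_\nu\le\|y\|_\nu$. For $\rho=1$ this is Jensen's inequality. For $\rho<1$ it follows from $\mathbb E_\nu y=0$ and the bound on the maximal correlation. Averaging Lemma B.1 over $x$ and using $s<2$ yields
$$w^\top\big(H(\theta)-H(\theta')\big)\le-\frac{\mathfrak m(\kappa)}8w^\top\Sigma w .\tag{B.4}$$
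The map $H$ is Lipschitz, so $\theta\mapsto\theta+\epsilon H(\theta)$ is a contraction for small $\epsilon>0$. Hence $H$ has a unique zero $\theta_\lambda$.

*Step 2: convergence.* Put $w_t=\theta_t-\theta_\lambda$, $F_t=\delta_tz_t$ and
$$\Omega_t(w)=w^\top\Xi_{f_{\theta_\lambda+w}}(X_t,z_{t-1}).$$
The growth conditions of Lemma B.3 hold because $f_\theta$ is Lipschitz in $\theta$, $\Xi_f$ is linear in $f$, and the trace is bounded. Lemma B.2 gives (B.2) with $\mathcal E_t=-w_t^\top H(\theta_t)$. By (B.4) and Lemma B.3, $w_t\to0$ almost surely.

*Step 3: the limit.* Under realizability, $f_{\theta^\star}=0$. In a control problem with $Q^\star=Q_{\theta^\star}+c_1$, the residual $f_{\theta^\star}$ is the constant $(1-\gamma)c_1$, and centered features give $\mathbb Ez_0=0$. In both cases $H(\theta^\star)=0$. ∎

**Proof of Theorem 5.8.** We use the objects of Lemma B.4. For a bounded sequence $\Xi_t$, summation by parts bounds $|\sum\alpha_t(\Xi_t-\Xi_{t+1})|$ over any time interval by $2\alpha_0\sup_t|\Xi_t|$.

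*Step 1: the instance for part (i).* Take $\rho=1$ and a small $\epsilon\in(0,1/2)$. In the control class, use the feature $\phi^\epsilon(x,u)=\phi(x,u)-\epsilon\mathbf 1\{u=k(x)\}$. In the stopping class, use $\phi^\epsilon=\phi$, and set $g(x)=\epsilon$ where $k(x)=\mathsf{stop}$ and $g(x)=-\epsilon$ elsewhere. In both classes, set $r=\phi^\epsilon-\gamma PV_{\phi^\epsilon}$. Then $Q^\star=\phi^\epsilon$ and $\theta^\star=1$.

Every $\theta<0$ has a suboptimal greedy policy. In control, it chooses the unique worst action. In stopping, it stops at the state in property 3, where $Q^\star>\epsilon=g$ if $\epsilon$ is small.

*Step 2: a barrier.* For $\theta\in I=[-\epsilon,0)$, the unique greedy decision at every state is $k(x)$. Moreover $\|f_\theta+f\|_\infty\le4\epsilon$, where $f$ is the unperturbed function of Lemma B.4.

Apply Lemma B.2 to $f$ with the feature $\phi^\epsilon$. Write $h^\epsilon$ for the resulting mean and $\Xi_t=\Xi_f(X_t,z_{t-1})$. Since $h^\epsilon\to h(f)>0$ as $\epsilon\to0$, we can fix $\epsilon$ with $h^\epsilon\ge4\epsilon Z$. Whenever $\theta_t\in I$, we then have
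$$\mathbb E[\delta_tz_t-\Xi_{t+1}\mid\mathscr F_t]\le-\Xi_t .$$
Let $M_{t+1}$ be the centered version of $\delta_tz_t-\Xi_{t+1}$ given $\mathscr F_t$, multiplied by $\mathbf 1\{\theta_t\in I\}$. These are bounded martingale differences, and
$$\delta_tz_t\le\Xi_{t+1}-\Xi_t+M_{t+1}\qquad\text{when }\theta_t\in I.\tag{B.5}$$

*Step 3: crossing is unlikely.* There is a constant $C_1$ with $|\delta_tz_t|\le C_1(1+|\theta_t|)$. By enlarging $C$, we may assume that $\alpha_0$ is smaller than any fixed positive constant, since otherwise the claim is empty.

Suppose $t_1$ is the first time at which $\theta_{t_1}\ge0$, and let $t_0<t_1$ be the last earlier time at which $\theta_{t_0}<-\epsilon$. Then $\theta_{t_0+1}\le-\epsilon+2C_1\alpha_0$, and $\theta_t\in I$ for $t_0<t<t_1$. Summing (B.5) gives
$$0\le\theta_{t_1}\le-\epsilon+2C_1\alpha_0+2\alpha_0\sup_t|\Xi_t|+2\sup_T\Big|\sum_{t<T}\alpha_tM_{t+1}\Big|.$$
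For small $\alpha_0$, this forces the last supremum to be at least $\epsilon/4$. By Doob's maximal inequality, that event has probability at most $C\sum_t\alpha_t^2$.

*Step 4: part (ii).* Set $r=0$, with $g=0$ in the stopping class and the centered feature in the control class. Then $Q^\star=0$. While $\theta_t>0$,
$$\theta_{t+1}=\theta_t(1+\alpha_tY_t),\qquad Y_t=\big(\gamma V_\phi(X_{t+1})-\phi(X_t,U_t)\big)z_t .$$
Since $|\alpha_tY_t|\le1/2$, the iterates stay positive and $\log(1+\alpha_tY_t)\ge\alpha_tY_t-\alpha_t^2Y_t^2$. Lemma B.2 gives
$$Y_t=h(f)+\Xi_t-\Xi_{t+1}+M_{t+1},$$
with bounded $\Xi_t$ and bounded martingale differences $M_{t+1}$. The series $\sum_t\alpha_tM_{t+1}$ converges almost surely. Hence $\log\theta_T-h(f)\sum_{t<T}\alpha_t$ is almost surely bounded below, and $\theta_T\to\infty$. ∎

**Proof of Corollary 5.9.** By Theorems 5.3, 5.6 and 5.8, it suffices to find the sign of the margin. It is positive exactly when some $c\ge0$ makes (B.1) positive for all pairs $(k,j)$. It is negative exactly when no $c\ge0$ makes all of them nonnegative.

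*Control.* Here $\mathbb E_Ub_j^2=\kappa^2A$ and $\mathbb E_Ua_k^2=\kappa^2(\lambda^2+(A-1)\lambda'^2)/A$. The cross moment is $\kappa^2\lambda$ for $k=j$ and $\kappa^2\lambda'$ otherwise. For $c\ge0$, pairs with $k\ne j$ therefore minimize (B.1). The best choice is $c=\kappa^2\lambda'$, with value
$$1+\kappa^4\lambda'^2-\kappa^2\Big(A+\frac{\lambda^2+(A-1)\lambda'^2}A\Big).$$
Setting $\lambda'=0$ or $\lambda'=\lambda$ gives the last two rows.

*Stopping.* Here $a\in\{\gamma\lambda,\gamma\lambda'\}$ and $b\in\{0,\gamma\}$ are scalars, and (B.1) equals $(1-a^2)(1-b^2)-(c-ab)^2$. As a function of $c$, it is positive exactly between its roots $\cos(\arccos a\pm\arccos b)$. Put
$$\omega=\arccos\gamma,\qquad\psi=\arccos(\gamma\lambda),\qquad\psi'=\arccos(\gamma\lambda'),$$
so that $0<\omega\le\psi\le\psi'\le\pi/2$. The largest lower root is $\cos(\psi+\omega)$. The smallest upper root is $\cos\max\{\psi'-\omega,\pi/2-\psi\}$, which is positive. The margin thus has the sign of
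$$\psi+\omega-\max\{\psi'-\omega,\ \pi/2-\psi\}.$$

For Watkins's traces, $\psi'=\pi/2$, and this expression equals $2\omega-\arcsin(\gamma\lambda)$. If $\gamma^2\ge1/2$, taking sines shows that it has the sign of $2\sqrt{1-\gamma^2}-\lambda$. If $\gamma^2<1/2$, both quantities are positive. This gives the first row.

For uncut traces, $\psi'=\psi$, and the sign is that of $2\psi-\arcsin\gamma$. Taking cosines gives the second row. ∎

**Proof of Theorem 5.11.**

*Part (i).* The margin is positive by Corollary 5.9. Let $\Pi$ be the orthogonal projection onto the span of the features in $L^2(\nu)$, and put $e=Q_{\theta_\lambda}-Q^\star$. There is a diagonal matrix $M$ with entries in $[0,1]$ such that $V_{\theta_\lambda}-V_{Q^\star}=Me$. Thus $f_{\theta_\lambda}=-(I-\gamma PM)e$.

Expanding the trace gives $h(f)=\mathbb E_\nu[\phi\,(I-\gamma\lambda P)^{-1}f]$. The equation $h(f_{\theta_\lambda})=0$ therefore becomes
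$$\Pi e=\gamma\,\Pi(I-\gamma\lambda P)^{-1}P(M-\lambda I)e .$$
The operator $P$ is nonexpansive on $L^2(\nu)$, and the entries of $M-\lambda I$ have magnitude at most $1-\lambda$. Hence
$$\|\Pi e\|_\nu\le\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\|e\|_\nu .$$
The claim follows from $\|e\|_\nu^2=\|\Pi e\|_\nu^2+\varepsilon_{\rm app}^2$.

*Part (ii).* Let the states be independent signs that equal $+1$ with probability $p=1/(2-\gamma)$. Take $\phi=1$, $g=0$ and $r(x)=x-\gamma p$. Then $Q^\star(x)=x$ and $\mathbb E_\nu r=0$. The stationary trace is constant, so $h(f_0)=0$ and the limit is zero. Its error is $1$, while $\varepsilon_{\rm app}=2\sqrt{p(1-p)}=1/K_\gamma$.

*Part (iii).* Let $S_t$ be a stationary symmetric Markov chain on $\{-1,1\}$ with $\mathbb E[S_{t-1}S_t]=\gamma$. Use the state $(S_{t-1},S_t)$, with $\phi=S_t$, $g=-2$ and $r=S_{t-1}-\gamma S_t$. Then $Q^\star=S_{t-1}$ and $h(f_0)=\mathbb E_\nu[r\phi]=0$. The limit is zero and has error $1$, while $\varepsilon_{\rm app}=\sqrt{1-\gamma^2}$. ∎

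### B.3 Proofs of the Technical Lemmas

**Proof of Lemma B.1.** The difference $(V_Q-V_{Q'})(x)$ lies between the smallest and largest values of $(Q-Q')(x,\cdot)$ on $\mathcal D$. The value at $\mathsf{stop}$, if present, is zero. So there is a convex combination $b$ of the functions $b_j$ with
$$\kappa(V_Q-V_{Q'})(x)=\mathbb E_U[be].$$

Write $a=a_k$. The expression defining $G_{kj}(s)$ is concave in $b_j$, so its value $G$ at $b$ is at least $\mathfrak m$. Identity (B.1) holds for this $b$ as well. Since $\mathbb E_Ua^2<1$, it implies that $c<1$, that $\mathfrak m\le1$, and that
$$\mathbb E_U(b-ca)^2\le(1-c^2)(1-\mathbb E_Ua^2)\le1 .$$
Writing $a+b=(b-ca)+sa$, the triangle and Cauchy–Schwarz inequalities give
$$\sqrt{\mathbb E_U(a+b)^2}\le\sqrt{1-c^2}\sqrt{1-\mathbb E_Ua^2}+s\sqrt{\mathbb E_Ua^2}\le\sqrt{1-c^2+s^2}=\sqrt{2s}.$$

Put $v=y-(a+b)p/s$ and $N=\mathbb E_Uv^2+p^2$. The left side of the claimed inequality is $\mathbb E_U[(y-ap)(y-bp)]$. By (A.1), it is at least
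$$\frac{2-s}2(\mathbb E_Uy^2-p^2)+\frac{\mathfrak m}2N .$$
Finally, $e=v+(b-ca)p/s$ and $y=v+(a+b)p/s$. The two bounds above give $\mathbb E_Ue^2\le2N$ and $\mathbb E_Uy^2\le3N$, which completes the proof. ∎

**Proof of Lemma B.2.** Let $a(x,u)\in[0,\gamma]$ be the decay factor of the frozen trace. The equation
$$\eta(x)=\mathbb E_U\big[a\,(f+P\eta)(x,U)\big]$$
has a unique solution, by contraction in the supremum norm. Put $F(x)=\mathbb E_U[(f+P\eta)\,\phi\,(x,U)]$. Let $\zeta$ be the mean-zero solution of
$$\zeta(x)-\mathbb E[\zeta(X_{t+1})\mid X_t=x]=F(x)-\mathbb E_\nu F .$$
Both $\eta$ and $\zeta$ are linear in $f$. Substituting $z_t=az+\phi$ shows that $\Xi_f(x,z)=\eta(x)z+\zeta(x)$ satisfies the identity with the constant $\mathbb E_\nu F$. Taking stationary expectations identifies this constant with $h(f)$. ∎

**Proof of Lemma B.3.** We have $|\Omega_t(w)|\le2B(\sigma^2+\|w\|^2)$. If $\alpha_t\le1/(8B)$, it follows that $L_t\ge\frac12(\sigma^2+\|w_t\|^2)$. Thus $n_t:=\sigma+\|w_t\|$ satisfies $n_t^2\le4L_t$. Expand
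$$\begin{aligned}L_{t+1}-L_t={}&2\alpha_t\big[w_t^\top F_t+\Omega_{t+1}(w_t)-\Omega_t(w_t)\big]+\alpha_t^2\|F_t\|^2\\&+2\alpha_{t+1}\big[\Omega_{t+1}(w_{t+1})-\Omega_{t+1}(w_t)\big]-2(\alpha_t-\alpha_{t+1})\Omega_{t+1}(w_t).\end{aligned}$$
The last three terms are at most $B^2\alpha_t^2n_t^2$, $6B^2\alpha_t^2n_t^2$ and $2B(\alpha_t-\alpha_{t+1})n_t^2$, respectively. This proves (B.3).

We use the theorem of Robbins and Siegmund (1971) in the following form. Suppose nonnegative adapted sequences satisfy $\mathbb E[L_{t+1}\mid\mathscr F_t]\le(1+\beta_t)L_t-D_t$ with $\sum_t\beta_t<\infty$. Then, almost surely, $L_t$ converges to a finite limit and $\sum_tD_t<\infty$.

Apply it from a time at which $\alpha_t\le1/(8B)$. Since $L_t/(\sigma^2+\|w_t\|^2)\to1$, the norm $\|w_t\|$ converges. Its limit is zero because $\sum_t\alpha_t\|w_t\|^2<\infty$ and $\sum_t\alpha_t=\infty$. ∎

**Proof of Lemma B.4.** Let $\kappa=\gamma\rho$. Suppose $\mathfrak m=\mathfrak m(\kappa)<0$ is attained at $s$, and put $c=s-1$.

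*Step 1: growing and decaying pairs.* Call $(k,j)$ *active* if $G_{kj}(s)=\mathfrak m$. Put $\chi_{kj}=\mathbb E_U(a_k+b_j)^2/s^2$, so that $G_{kj}'(s)=\chi_{kj}-1$.

Optimality of $s$ gives an active pair with $\chi\le1$. For this pair, $0>G_{kj}(s)\ge2-2s$, so $s>1$. The maximizer is therefore interior, and some active pair has $\chi\ge1$. In the stopping class, this last inequality gives $s\le2\kappa$, so $0<c<1$.

In the control class, both pairs can be chosen with $k\ne j$. Indeed, for $k\ne j$, identity (B.1) gives $s(G_{kk}-G_{kj})=2c\kappa^2(\lambda-\lambda')$. This is positive unless $\lambda=\lambda'$, in which case the two functions coincide.

Fix a large integer $N$. Choose active pairs $(k_n,j_n)$, $1\le n\le L$, whose products $\Lambda_n=\prod_{i\le n}\chi_{k_ij_i}$ satisfy
$$\Lambda_L\le1,\qquad\sum_{n=0}^{L-1}\Lambda_n\ge N .$$
If some active pair has $\chi=1$, repeat it $N$ times. Otherwise, repeat a pair with $\chi>1$ for $N$ steps, and then repeat a pair with $\chi<1$ until the product is at most one.

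*Step 2: the kernel.* There is a rest state, a root at level zero, and one state at each level $n\in\{1,\dots,L\}$ for every word $(u_1,\dots,u_{n-1})$ of actions. The transitions are as follows.

- From level $n<L$, the chain advances one level with probability $\rho^2$, appending the action to the word if $n\ge1$. Otherwise it moves to rest.
- From level $L$, it moves to rest.
- From rest, it moves to the root with probability $\rho^2q$ and otherwise stays. Here $q\in(0,1)$ is small.

This chain is irreducible and aperiodic. Its kernel has the form $\rho^2\widetilde P+(1-\rho^2)\delta_{\rm rest}$. If $\widetilde X_1$ is drawn from $\widetilde P(\cdot\mid X_0,U_0)$, then every function $F$ satisfies
$$\operatorname{Var}(PF)=\rho^4\operatorname{Var}(\widetilde PF)\le\rho^4\operatorname{Var}F(\widetilde X_1)\le\rho^2\operatorname{Var}F(X_1).$$
The last step conditions on the mixture component. This proves property 1.

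*Step 3: the feature.* Along an excursion from the root, define
$$y_0=1,\qquad y_n=\frac{a_{k_n}(u_n)+b_{j_n}(u_n)}s\,y_{n-1}\ge0 .$$
Then $\mathbb Ey_n^2=\Lambda_n$. Set $\phi=0$ at rest and $\phi=1$ at the root. At level $n\ge1$, set $k(x)=k_n$ and
$$\phi=\rho^{-n}(y_n-a_{k_n}y_{n-1})=\rho^{-n}y_{n-1}\,\frac{b_{j_n}-c\,a_{k_n}}s .$$
At rest and at the root, let $k$ be $\mathsf{stop}$ in the stopping class and any action in the control class.

In the control class, $c>0$, $k_n\ne j_n$ and $\lambda'\le\lambda$ show that $j_n$ maximizes $\phi(x,\cdot)$ and that $k_n$ minimizes it. In the stopping class, $0<c<1$ shows that $\phi\ge0$ when $j_n=1$ and that $\phi\le0$ when $j_n=\mathsf{stop}$. Together with the values at the root and at rest, this gives property 3. In both classes it also gives, at level $n\ge1$,
$$\gamma V_\phi=\rho^{-1}\mathbb E_U[b_{j_n}\phi].$$

*Step 4: the drift.* By stationarity,
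$$-h(f)=\mathbb E\big[\phi(X_0,U_0)z_0-\gamma V_\phi(X_0)z_{-1}\big].$$
The rest state contributes zero to this expectation.

Consider first an excursion entered with zero trace. The decay factor at level $n$ is $a_{k_n}/\rho$, so the trace there equals $\rho^{-n}y_n$. Level $n$ is reached with probability $\rho^{2n}$, independently of the actions. The root contributes $1$. The expected total contribution is therefore
$$\begin{aligned}J&=1+\sum_{n=1}^L\mathbb E\big[(y_n-a_{k_n}y_{n-1})(y_n-b_{j_n}y_{n-1})\big]\\&=1+\frac{2-s}2(\Lambda_L-1)+\frac{\mathfrak m}2\sum_{n=0}^{L-1}\Lambda_n ,\end{aligned}$$
because the middle term of (A.1) vanishes. Fix $N$ so large that $J<0$.

An incoming trace changes this contribution linearly, with a coefficient independent of $q$. The trace is bounded. It contracts by a factor of at most $\gamma$ at each step of the preceding rest period, whose length is geometric with parameter $\rho^2q$. Its expected magnitude on entering the root is thus $O(q)$.

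Every visit to level $n$ follows a visit to the root $n$ steps earlier. Hence
$$h(f)=\nu({\rm root})\big(-J+O(q)\big),\qquad\nu({\rm root})=\Theta(q).$$
This is positive for small $q$, proving property 2.

*Step 5: centering and scaling.* In the control class with uncut traces, subtracting $\mathbb E_\nu\phi$ from $\phi$ changes $f$ by a constant and centers the stationary trace. The new drift is $h(f)-\mathbb E_\nu f\cdot\mathbb Ez_0$. Both means are $O(q)$, so the drift stays positive for small $q$. This proves property 4.

Finally, multiplying $\phi$ by a small positive constant gives $|\phi|\le1/2$ and preserves all four properties. ∎
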